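# Which weighted sums must be pseudoinvex? Sharp limits of mixed symmetric weak duality over cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed symmetric dual programs of Ahmad and Husain (2010) are studied for two or more objectives, ordered by a closed convex pointed cone $K$ with nonempty interior, when at least two of the four blocks of variables are nonempty. Invexity (in the Wolfe blocks) and pseudoinvexity (in the Mond–Weir blocks) are assumed for the weighted sums whose weights lie in prescribed compact sets. The weights at which weak duality follows are shown to form exactly an intersection of generalized convex hulls of these sets. At every other weight there is a polynomial counterexample of degree at most four with $K$-pseudoconvex partial maps, and degree three does not always suffice. In particular, if a Mond–Weir block is present, the weak duality theorem of Ahmad and Husain fails for every such cone and every weight. The smallest compact sets of weights that restore it are identified.

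## 1. Introduction

Symmetric dual programs originate with Dorn [1] and Dantzig et al. [2]. Cone constraints were introduced by Bazaraa and Goode [3], and a model suited to pseudoconvex functions by Mond and Weir [4]. Weir and Mond [5] treated several objectives. For objectives ordered by a cone $K$, the Wolfe model was studied by Suneja et al. [6], the Mond–Weir model by Khurana [7], and nondifferentiable versions by Kim and Kim [8]. Following the mixed formulation of Bector et al. [9], Ahmad and Husain [10] joined the two cone models. Their weak duality theorem assumes $K$-preinvexity of the Wolfe part and $K$-pseudoinvexity of the Mond–Weir part. Second order mixed models were considered later, for instance in [11].

Invexity assumptions require care, as Chandra and Abha [12] and Zălinescu [13] have stressed. The difficulty in [10] is that the proof needs an inequality for one weighted sum of the objectives, which $K$-pseudoinvexity does not supply. One can assume pseudoinvexity of that particular sum, as in the scalar theory [4], but the weight is a variable of the programs. The closest results on weighted sums appear to be those of Martínez-Legaz [14], who showed that finitely many functions are invex with a common kernel exactly when all their nonnegative combinations are invex, and of Rinne et al. [15] for nonsmooth functions. We ask what can be deduced from an arbitrary compact set of weights.

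For two or more objectives and at least two nonempty blocks, we obtain the following results.

- Theorems 3.1 and 4.1 determine exactly the weights at which such assumptions imply weak duality. Adding $K$-pseudoinvexity gains no further weight.
- If a Mond–Weir block is present, Theorem 3.1 of [10] fails for every ordering cone and every weight (Corollary 4.1).
- To obtain weak duality at all weights, the compact set for a Mond–Weir block of $n$ variables must contain the $n$-skeleton of a base of $K^*$. With a common kernel it must contain the $1$-skeleton. Both conditions are also sufficient for that block (Theorem 5.1).

Thus, with a $K$-preinvex Wolfe part, pseudoconvexity at the extreme weights suffices for positive semidefinite cones and for Lorentz cones of dimension at least three, but for no polyhedral cone.

The hull that appears is essentially the semiconvex hull of Zelinskii; see [16,17]. The sufficiency of skeleta rests on the classical observation about extreme points of sections that underlies Dubins' theorem [18]. Related reductions are known: to $n+1$ convex objectives [19], to pairs of single crossing functions [20], and to rank one matrices in the S-lemma [21]. Our contribution is the exact criterion, and above all the construction showing that it cannot be improved.

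## 2. Notations and preliminaries

Throughout, $l\ge2$, $K\subset R^l$ is a closed convex pointed cone, and $e\in\operatorname{int}K$ is fixed. A star denotes the positive polar cone and $|\cdot|$ the Euclidean norm. The *weights* are the row vectors in
$$B=\{p\in K^*: pe=1\},$$
a compact convex set of dimension $l-1$. A vector $d$ lies in $K$ if and only if $pd\ge0$ for all $p\in B$, and in $\operatorname{int}K$ if and only if $pd>0$ for all $p\in B$.

Let $C\subset R^n$ be a closed convex cone with nonempty interior. A *kernel* for $C$ is a map $\eta:R^n\times R^n\to R^n$ such that $\eta(s,t)+t\in C$ whenever $s\in C$. The map $\eta(s,t)=s-t$ is a kernel for every $C$. Let $\psi:R^n\to R^l$ be differentiable, with $l\times n$ Jacobian $\nabla\psi$.

**Definition 2.1** ([8,10]). The map $\psi$ is *$K$-preinvex* with respect to $\eta$ if
$$\psi(s)-\psi(t)-\nabla\psi(t)\eta(s,t)\in K\quad\text{for all }s,t.$$
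It is *$K$-pseudoinvex* with respect to $\eta$ if, for all $s,t$,
$$\psi(s)-\psi(t)\in-\operatorname{int}K\ \Longrightarrow\ \nabla\psi(t)\eta(s,t)\in-\operatorname{int}K.$$
When the latter holds with $\eta(s,t)=s-t$, we call $\psi$ *$K$-pseudoconvex*.

**Definition 2.2.** Let $P\subset B$. The map $\psi$ is *invex along $P$* if each $p\in P$ has a kernel $\eta^p$ for $C$ such that
$$p\psi(s)-p\psi(t)\ge p\nabla\psi(t)\eta^p(s,t)\quad\text{for all }s,t.$$
It is *pseudoinvex along $P$* if instead
$$p\nabla\psi(t)\eta^p(s,t)\ge0\ \Longrightarrow\ p\psi(s)\ge p\psi(t).$$
The kernel is *common* if $\eta^p$ does not depend on $p$.

Invexity along $P$ implies pseudoinvexity along $P$. Invexity along $B$ with a common kernel is $K$-preinvexity with respect to that kernel.

**Definition 2.3.** Let $P\subset B$ be nonempty and compact, and let $k\ge0$ be an integer. The hull $H_k(P)$ consists of all $\lambda\in B$ such that
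$$\lambda\in\operatorname{conv}\{p\in P: pA=\lambda A\}\quad\text{for every }l\times k\text{ matrix }A.$$

For $k=0$ there is no equation. We have
$$\operatorname{conv}P=H_0(P)\supset H_1(P)\supset H_2(P)\supset\cdots,$$
and $H_k(P)=P$ for $k\ge l-1$.

**Lemma 2.1.** *A weight $\lambda$ lies outside $H_k(P)$ if and only if there are an $l\times k$ matrix $A$ and a vector $c\in R^l$ such that*
$$\lambda A=0,\qquad \lambda c<0,\qquad pc>0\ \text{ for all }p\in P\text{ with }pA=0. \tag{1}$$

**Proof.** Condition (1) clearly excludes $\lambda$ from $H_k(P)$. Conversely, suppose that $\lambda$ is not in $Q=\operatorname{conv}\{p\in P:pA_0=\lambda A_0\}$. Since $Q$ is compact and convex, possibly empty, there are $c_0$ and $\tau$ with $\lambda c_0<\tau$ and $pc_0>\tau$ on $Q$. Take $A=A_0-e(\lambda A_0)$ and $c=c_0-\tau e$. □

**Remark 2.1.** For $1\le k\le l-2$, condition (1) says that $\lambda$ lies on a closed $(l-1-k)$-dimensional half-plane in $\{p:pe=1\}$ which misses $P$. This is the connection with the semiconvex sets of [16,17].

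## 3. Mixed symmetric dual programs

For $i=1,\dots,4$, let $C_i\subset R^{n_i}$ be a closed convex cone with nonempty interior. Let $f:R^{n_1}\times R^{n_3}\to R^l$ and $g:R^{n_2}\times R^{n_4}\to R^l$ be differentiable. The programs of [10] are as follows.

**(VP)** $K$-minimize $F=f(x^1,y^1)+g(x^2,y^2)-[y^1\nabla_{y^1}\lambda f(x^1,y^1)]e$ subject to
$$-\nabla_{y^1}\lambda f(x^1,y^1)\in C_3^*,\qquad -\nabla_{y^2}\lambda g(x^2,y^2)\in C_4^*,$$
$$y^2\nabla_{y^2}\lambda g(x^2,y^2)\ge0,\qquad x^1\in C_1,\quad x^2\in C_2,\quad\lambda\in B.$$

**(VD)** $K$-maximize $G=f(u^1,v^1)+g(u^2,v^2)-[u^1\nabla_{x^1}\lambda f(u^1,v^1)]e$ subject to
$$\nabla_{x^1}\lambda f(u^1,v^1)\in C_1^*,\qquad \nabla_{x^2}\lambda g(u^2,v^2)\in C_2^*,$$
$$u^2\nabla_{x^2}\lambda g(u^2,v^2)\le0,\qquad v^1\in C_3,\quad v^2\in C_4,\quad\lambda\in B.$$

We say that *weak duality holds at $\lambda$* if $F-G\notin-\operatorname{int}K$ for all feasible solutions of (VP) and (VD) having the weight $\lambda$.

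To treat the four blocks together, we introduce partial maps $\psi_i$ and points $s_i,t_i$.

| Block | Type | $\psi_i$ | $(s_i,t_i)$ |
|---|---|---|---|
| 1 | Wolfe | $f(\cdot,v^1)$ | $(x^1,u^1)$ |
| 2 | Mond–Weir | $g(\cdot,v^2)$ | $(x^2,u^2)$ |
| 3 | Wolfe | $-f(x^1,\cdot)$ | $(v^1,y^1)$ |
| 4 | Mond–Weir | $-g(x^2,\cdot)$ | $(v^2,y^2)$ |

Let $I=\{i:n_i\ge1\}$ be the set of nonempty blocks. Empty blocks contribute nothing below. For a given weight $\lambda$, the constraints of the two programs together read
$$s_i\in C_i,\quad \lambda\nabla\psi_i(t_i)\in C_i^*\quad(i=1,\dots,4),\qquad \lambda\nabla\psi_i(t_i)t_i\le0\quad(i=2,4), \tag{2}$$
and
$$F-G=\sum_{i=1}^4[\psi_i(s_i)-\psi_i(t_i)]+\sum_{i=1,3}[\lambda\nabla\psi_i(t_i)t_i]\,e. \tag{3}$$

**Remark 3.1.** Theorem 3.1 of [10] asserts weak duality when $\psi_1,\psi_3$ are $K$-preinvex and $\psi_2,\psi_4$ are $K$-pseudoinvex, with $\eta(s_i,t_i)+t_i\in C_i$ for the respective maps $\eta$. Inequalities (13) and (14) of [10] are obtained by passing from $d\notin-\operatorname{int}K$ to $\lambda d\ge0$. The first relation only gives $pd\ge0$ for some weight $p$.

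We consider the following assumption.

**(A)** For each $i\in I$, a nonempty compact set $P_i\subset B$ is prescribed. For all values of the frozen variable, $\psi_i$ is invex along $P_i$ if $i\in\{1,3\}$, and pseudoinvex along $P_i$ if $i\in\{2,4\}$, with kernels for $C_i$. It is also prescribed, block by block, whether a common kernel is required.

The *order* of block $i$ is
$$r_i=\begin{cases}0&\text{for a Wolfe block with a common kernel,}\\ 1&\text{for a Mond–Weir block with a common kernel,}\\ n_i&\text{if no common kernel is required.}\end{cases}$$
Put
$$W=\bigcap_{i\in I}H_{r_i}(P_i).$$

**Theorem 3.1** (*Weak Duality*). *Let $f,g$ satisfy (A), and let $\lambda\in W$. Then $\lambda F\ge\lambda G$ for all feasible solutions of (VP) and (VD) with weight $\lambda$. In particular, weak duality holds at $\lambda$.*

**Proof.** Fix $i\in I$, and write $d=\psi_i(s_i)-\psi_i(t_i)$ and $D=\nabla\psi_i(t_i)$. All kernels are evaluated at $(s_i,t_i)$. Since $\lambda D\in C_i^*$ and $\eta^p+t_i\in C_i$,
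$$\lambda D\eta^p\ge-\lambda Dt_i\qquad(p\in P_i). \tag{4}$$

Suppose first that $i$ is a Wolfe block. If no common kernel is required, Definition 2.3 with $A=D$ gives a convex combination $\lambda=\sum\alpha_jp_j$ with $p_j\in P_i$ and $p_jD=\lambda D$. By invexity and (4),
$$\lambda d=\sum\alpha_jp_jd\ge\sum\alpha_j\lambda D\eta^{p_j}\ge-\lambda Dt_i.$$
If the kernel $\eta$ is common, the inequality $pd\ge pD\eta$ extends from $P_i$ to $\operatorname{conv}P_i=H_0(P_i)$. So (4) again gives $\lambda d\ge-\lambda Dt_i$.

Now let $i$ be a Mond–Weir block. By (2) and (4), $\lambda D\eta^p\ge0$ for every $p\in P_i$. Apply Definition 2.3 with the single column $A=D\eta$ if a common kernel is required, and with $A=D$ otherwise. In both cases we obtain a convex combination $\lambda=\sum\alpha_jp_j$ with $p_j\in P_i$ and
$$p_jD\eta^{p_j}=\lambda D\eta^{p_j}\ge0.$$
Pseudoinvexity gives $p_jd\ge0$ for every $j$, so $\lambda d\ge0$.

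Multiplying (3) by $\lambda$ and using $\lambda e=1$, we get $\lambda(F-G)\ge0$. □

## 4. Sharpness of weak duality

The next lemma is the main construction. It uses the familiar tilted double well $az+2\beta|z|^2+|z|^4$, with $a$ and $\beta$ depending linearly on the weight. At $\lambda$ the well is untilted and has a local maximum. At each weight in $P$ it is either convex or steeply tilted. A minimal choice of the number of variables makes the vector map $K$-pseudoconvex as well.

**Lemma 4.1.** *Let $n\ge1$ and $0\le r\le n$, and let $C\subset R^n$ be a closed convex cone with nonempty interior. Let $P\subset B$ be nonempty and compact, and let $\lambda\in B\setminus H_r(P)$. Then there are a polynomial map $\psi:R^n\to R^l$ of degree at most four and points $\bar s,\bar t\in\operatorname{int}C$ such that*

(a) *$\lambda\nabla\psi(\bar t)=0$ and $\lambda\psi(\bar s)<\lambda\psi(\bar t)$;*

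(b) *$\psi$ is invex along $P$;*

(c) *for each $p\in P$, the function $p\psi$ is convex if $r=0$, and pseudoconvex if $r=1$;*

(d) *$\psi$ is $K$-pseudoconvex.*

**Proof.** Let $k\le r$ be the least nonnegative integer with $\lambda\notin H_k(P)$. Choose $A$ and $c$ as in (1), and fix $\bar t\in\operatorname{int}C$.

Suppose that $k=0$, so that $pc>0$ on $P$ and $\lambda c<0$. Take a nonzero linear functional $\ell$ and put $\psi(s)=[\ell(s-\bar t)]^2c$. Every $p\psi$ with $p\in P$ is convex, which gives (b) and (c). Any $\bar s\in\operatorname{int}C$ with $\ell(\bar s-\bar t)\ne0$ gives (a). Since $pc$ takes both signs on $B$, no real multiple of $c$ belongs to $-\operatorname{int}K$, and (d) follows.

From now on let $k\ge1$.

*Step 1: a consequence of minimality.* We claim that $Az\notin K$ for every $z\ne0$ in $R^k$.

Suppose that $Az_0\in K$ with $z_0\ne0$. Extend $z_0$ to a basis $z_0,\dots,z_{k-1}$, and let $A'$ have the columns $Az_1,\dots,Az_{k-1}$. On the compact set $P'=\{p\in P:pA'=0\}$ we have $pAz_0\ge0$. By (1), $pc>0$ at every point of $P'$ where $pAz_0=0$. Hence $pAz_0$ is bounded away from zero on $\{p\in P':pc\le0\}$.

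For large $M$, the vector $c'=c+MAz_0$ therefore satisfies $pc'>0$ on $P'$. Also $\lambda A'=0$ and $\lambda c'=\lambda c<0$. Lemma 2.1 gives $\lambda\notin H_{k-1}(P)$, a contradiction.

Applying the claim to $-z$ shows that $\max_{p\in B}pAz>0$ for all $z\ne0$. Moreover, by (1), $pA\ne0$ on the compact set $\{p\in P:pc\le0\}$. After multiplying $c$ and $A$ by positive constants, we may assume that $|pc|\le1$ on $B$ and that
$$\max_{p\in B}pAz\ge40|z|\qquad(z\in R^k), \tag{5}$$
$$|pA|\ge40\qquad(p\in P,\ pc\le0). \tag{6}$$

*Step 2: the map.* Define
$$\theta(z)=Az+2|z|^2c+|z|^4e\qquad(z\in R^k).$$
Let $\pi(s)$ consist of the first $k$ coordinates of $(s-\bar t)/\varepsilon$. Choose $\varepsilon>0$ so small that
$$\pi(\operatorname{int}C)\supset\{z:|z|\le4\}, \tag{7}$$
and put $\psi=\theta\circ\pi$.

The function $\lambda\theta(z)=|z|^4+2(\lambda c)|z|^2$ is stationary at $0=\pi(\bar t)$, where it vanishes. It equals $-(\lambda c)^2$ when $|z|^2=-\lambda c$. Together with (7), this proves (a).

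*Step 3: the remainder.* For $p\in B$ and $z,w\in R^k$, put
$$\xi_p=p\nabla\theta(w)=pA+4(|w|^2+pc)w^T,\qquad R_p=p\theta(z)-p\theta(w)-\xi_p(z-w).$$
Expansion gives
$$R_p=(|z|^2-|w|^2)^2+2(|w|^2+pc)|z-w|^2. \tag{8}$$

Call the pair $(z,w)$ *exceptional* if $|w|<1$ and $|z|<3$. For all other pairs, $R_p\ge0$ for every $p\in B$. This is clear from (8) if $|w|\ge1$. If $|w|<1$ and $|z|\ge3$, then
$$|z|^2-|w|^2\ge2(|z|+|w|)\ge2|z-w|,$$
so that $R_p\ge2|z-w|^2$.

For an exceptional pair, $|z-w|<4$, and for every $p\in B$,
$$R_p\ge-2|z-w|^2\ge-8|z-w|\ge-32,\qquad|\xi_p-pA|\le8. \tag{9}$$
If $R_p<0$, then the pair is exceptional and (8) forces $pc<0$. Thus (6) and (9) give
$$|\xi_p|\ge32\qquad\text{whenever }p\in P\text{ and }R_p<0. \tag{10}$$

*Step 4: verification.* Let $s,t\in R^n$, $z=\pi(s)$ and $w=\pi(t)$.

To prove (b), fix $p\in P$. If $R_p\ge0$, set $\eta^p(s,t)=s-t$; the required inequality is then $R_p\ge0$ itself. If $R_p<0$, the point $z'=z-\xi_p^T/|\xi_p|$ has norm less than $4$. By (7), $z'=\pi(s')$ for some $s'\in C$. Set $\eta^p(s,t)=s'-t$. By (9) and (10),
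$$p\nabla\psi(t)\eta^p(s,t)=\xi_p(z-w)-|\xi_p|\le\xi_p(z-w)+R_p=p\psi(s)-p\psi(t).$$
In both cases $\eta^p(s,t)+t\in C$ when $s\in C$. This proves (b).

For (c), only the case $k=r=1$ remains. Let $p\in P$ and suppose that $p\nabla\psi(t)(s-t)=\xi_p(z-w)\ge0$. If $R_p\ge0$, then $p\psi(s)\ge p\psi(t)$. If $R_p<0$, then, since $\xi_p$ and $z-w$ are scalars, (9) and (10) give
$$p\psi(s)-p\psi(t)=|\xi_p|\,|z-w|+R_p\ge24|z-w|\ge0.$$

For (d), suppose that $\psi(s)-\psi(t)\in-\operatorname{int}K$. If $(z,w)$ were exceptional, (5) and (9) would provide $p\in B$ with
$$p\psi(s)-p\psi(t)\ge(40-8-8)|z-w|\ge0,$$
which is impossible. Therefore $R_p\ge0$ for all $p\in B$, and
$$p\nabla\psi(t)(s-t)\le p\psi(s)-p\psi(t)<0\qquad(p\in B).$$
Hence $\nabla\psi(t)(s-t)\in-\operatorname{int}K$. □

**Theorem 4.1** (*Sharpness*). *Fix $K$, $e$, the cones $C_i$ and an assumption (A), with at least two blocks nonempty. For every $\lambda\in B\setminus W$ there are polynomial maps $f,g$ of degree at most four such that*

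(i) *(A) holds and all the partial maps are $K$-pseudoconvex;*

(ii) *(VP) and (VD) have feasible solutions with weight $\lambda$ for which $F-G=-e$.*

*If $\lambda\notin H_{r_i}(P_i)$ for a nonempty Mond–Weir block $i$, then $f$ can be taken linear.*

*Consequently, $W$ is exactly the set of weights at which (A) implies weak duality, whether or not $K$-pseudoinvexity of the partial maps is also assumed.*

**Proof.** Choose $i\in I$ with $\lambda\notin H_{r_i}(P_i)$, taking a Mond–Weir block if possible. Choose also $j\in I\setminus\{i\}$. We use data of the form
$$f(x^1,y^1)=\varphi_1(x^1)-\varphi_3(y^1),\qquad g(x^2,y^2)=\varphi_2(x^2)-\varphi_4(y^2).$$
Each partial map $\psi_m$ then differs from $\varphi_m$ by a constant.

Let $\varphi_i,s_i,t_i$ be the map and the points given by Lemma 4.1 for $C_i$, $P_i$ and $r_i$. Multiply $\varphi_i$ by a positive constant so that $d=\varphi_i(s_i)-\varphi_i(t_i)$ satisfies $\lambda d=-1$.

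In block $j$, take distinct points $s_j,t_j\in C_j$ and a linear functional $\ell$ with $\ell(t_j-s_j)=1$. Put
$$\varphi_j(s)=\ell(s)(d+e).$$
Then $\lambda\varphi_j\equiv0$. In the remaining blocks take $\varphi_m=0$ and $s_m=t_m=0$.

Property (i) holds in block $i$ by Lemma 4.1(b)–(d). If a common kernel is required there, it is $s-t$. In the other blocks (i) holds by linearity.

All the vectors $\lambda\nabla\psi_m(t_m)$ vanish, so the constraints (2) are satisfied. By (3),
$$F-G=d-(d+e)=-e\in-\operatorname{int}K.$$
If $i\in\{2,4\}$, then $f$ is linear. The last assertion follows on combining this with Theorem 3.1. □

**Corollary 4.1.** *Let a Mond–Weir block and at least one other block be nonempty. For every $K$, $e$, $C_1,\dots,C_4$ and every $\lambda\in B$, there are data satisfying the hypotheses of [10, Theorem 3.1] for which weak duality fails at $\lambda$.*

*If a Wolfe block is nonempty, the data can be chosen so that the Wolfe pair defined by $f$ alone and the Mond–Weir pair defined by $g$ alone both satisfy weak duality at every weight.*

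**Proof.** Apply Theorem 4.1 with $P_i=\{p\}$, $p\ne\lambda$, in a nonempty Mond–Weir block $i$, and with $P_m=B$ in the other blocks. The hypotheses of [10] hold with the kernel $s-t$.

For the second statement, let the block $j$ in the preceding proof be a Wolfe block. Since $f$ is linear, its pair satisfies weak duality by Theorem 3.1. For the pair defined by $g$, we have $F-G=\psi_i(s_i)-\psi_i(t_i)$. Feasibility with any weight $\mu$ gives $\mu\nabla\psi_i(t_i)(s_i-t_i)\ge0$, by (2). So $K$-pseudoconvexity yields $F-G\notin-\operatorname{int}K$. □

The last argument also explains why two blocks are required. If the only nonempty block is a Mond–Weir block, $K$-pseudoconvexity does give weak duality.

**Example 4.1.** Let $K=R^2_+$, $e=(1,1)^T$, $\lambda=(\frac12,\frac12)$ and $C_i=R_+$ for all $i$. Take
$$f(x,y)=x\,(2,-2)^T,\qquad g(x,y)=(x-1)^2(1,-3)^T.$$
The map $f$ is linear, and no two values of $g$ differ by an element of $\operatorname{int}K$. Hence the hypotheses of [10, Theorem 3.1] hold. The point $x^1=x^2=y^1=y^2=0$ is feasible for (VP), with $F=(1,-3)^T$. The point $u^1=u^2=1$, $v^1=v^2=0$ is feasible for (VD), with $G=(2,-2)^T$. Thus $F-G=-e$.

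**Proposition 4.1** (*Optimal Degree*). *Theorem 4.1 becomes false if "degree at most four" is replaced by "degree at most three".*

**Proof.** Let $l=3$, $n_1=n_2=1$ and $C_2=R$, and let $\lambda$ be a relative interior point of the planar set $B$. Let $P_2\subset B$ be a closed annular sector with centre $\lambda$ and angle $3\pi/2$, and let $U$ be its relative interior. Take $P_m=B$ in the other blocks.

Every line through $\lambda$ in the plane of $B$ meets $U$, and $\lambda\in\operatorname{conv}P_2$. The line bisecting the missing sector meets $P_2$ on one side of $\lambda$ only. So $\lambda\notin H_1(P_2)=W$.

Let $f,g$ have degree at most three and satisfy (A), and write $\psi=\psi_2$. For $p\in P_2$, every stationary point of $p\psi$ is a global minimizer. It suffices to prove the same for $\lambda\psi$. Indeed, $C_2^*=\{0\}$, so $t_2$ is stationary by (2), and the other blocks are covered by the proof of Theorem 3.1.

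If $\deg\psi\le2$, then each $p\psi$ with $p\in P_2$ is convex, and so is $\lambda\psi$.

Otherwise let $b\ne0$ be the cubic coefficient of $\psi$. A scalar cubic has no global minimizer. Hence, for every $t$,
$$p\in U,\quad p\psi'(t)=0\quad\Longrightarrow\quad pb=0. \tag{11}$$
In particular, $\psi'$ never vanishes. Suppose that $\lambda\psi'(t_0)=0$. The equation $p\psi'(t_0)=0$ defines a line through $\lambda$, which meets $U$. For all $t$ near $t_0$, the line $p\psi'(t)=0$ also contains a segment of $U$. By (11), $\psi'(t)$ is then a nonzero multiple of $b$. Taking $t=t_0$ gives $\lambda b=0$, so $\lambda\psi'$ vanishes near $t_0$. The polynomial $\lambda\psi$ is therefore constant, and $t_0$ is a global minimizer. □

## 5. Minimal sets of weights

The *$k$-skeleton* $\operatorname{skel}_kB$ is the union of the faces of $B$, exposed or not, of dimension at most $k$. The set $B$ counts as a face of itself. For $K=R^l_+$, the $k$-skeleton consists of the weights with at most $k+1$ positive entries.

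**Theorem 5.1** (*Weak Duality at All Weights*). *Let at least two blocks be nonempty. Assumption (A) implies weak duality at every weight if and only if*
$$P_i\supset\operatorname{skel}_{r_i}B\qquad\text{for all }i\in I.$$
*The criterion is unchanged if $K$-pseudoinvexity of the partial maps is added to (A).*

**Proof.** By Theorem 4.1, it suffices to show that $H_k(P)=B$ if and only if $P\supset\operatorname{skel}_kB$.

Let $P\supset\operatorname{skel}_kB$, let $\lambda\in B$, and let $A$ have $k$ columns. The compact convex set $Q=\{p\in B:pA=\lambda A\}$ is the convex hull of its extreme points. Such a point $q$ lies in the relative interior of a face $\Phi$ of $B$. If $\dim\Phi>k$, there is $h\ne0$ parallel to $\Phi$ with $hA=0$. Then $q\pm\varepsilon h\in Q$ for small $\varepsilon$, contrary to extremality. So $q\in P$, and $\lambda\in H_k(P)$.

Conversely, let $H_k(P)=B$, and let $\lambda$ lie in a face $\Phi$ with $\dim\Phi\le k$. Choose $A$ with $k$ columns so that $p\mapsto pA$ is injective on $\Phi$. Write $\lambda=\sum\alpha_jp_j$ as a convex combination with $\alpha_j>0$, $p_j\in P$ and $p_jA=\lambda A$. Every $p_j$ lies in the face $\Phi$, and hence equals $\lambda$. Thus $\lambda\in P$. □

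The analogue of a componentwise assumption for a general cone is $P_i=E$, where $E$ is the closure of the set of extreme points of $B$. Put
$$\nu(K)=\max\{k:\operatorname{skel}_kB\subset E\}.$$
Since $E$ lies in the relative boundary of $B$, we have $0\le\nu(K)\le l-2$.

**Corollary 5.1.** *Let at least two blocks be nonempty, and let $P_i=E$ for all $i\in I$. Then (A) implies weak duality at every weight if and only if $r_i\le\nu(K)$ for all $i\in I$. Moreover, $\nu(K)$ has the following values.*

| Ordering cone $K$ | $\nu(K)$ |
|---|---|
| Any polyhedral cone | $0$ |
| Real positive semidefinite matrices of order at least two | $1$ |
| Complex Hermitian positive semidefinite matrices of order at least two | $2$ |
| Lorentz cone in $R^l$ | $l-2$ |

**Proof.** The criterion is Theorem 5.1. For polyhedral $K$, the set $E$ is finite and $B$ has an edge, so $\nu(K)=0$. For the Lorentz cone, $B$ is an $(l-1)$-dimensional ellipsoid, and its relative boundary equals both $E$ and $\operatorname{skel}_{l-2}B$.

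The semidefinite cones are self-dual under the trace inner product. Each of their faces consists of the matrices with range in a fixed subspace [22,23]. A subspace of dimension $m\ge1$ thus gives a face of $B$ of dimension $m(m+1)/2-1$ in the real case and $m^2-1$ in the complex case. The set $E$ consists of the rank one elements of $B$. The smallest faces not contained in $E$ have $m=2$, and so have dimension $2$ and $3$, respectively. □

Thus, without a common kernel, $\nu(K)$ is the exact number of variables that a block may contain under componentwise assumptions. Our last result bounds the size of a set of weights that yields even one further weight.

**Theorem 5.2** (*Dimension Bound*). *Let $k\ge1$, and let $P\subset B$ be nonempty and compact. If $P$ has zero $k$-dimensional Hausdorff measure, then $H_k(P)=P$. For $k\le l-2$, there is a $k$-dimensional sphere $P\subset B$ with $H_k(P)\ne P$.*

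**Proof.** Let $\lambda\in B\setminus P$ and $\rho=\operatorname{dist}(\lambda,P)>0$. Choose the columns $a_1,\dots,a_k$ of $A$ independently and uniformly in the unit ball of $R^l$. There is a constant $M=M(l,\rho)$ such that
$$\Pr(|qa_j|\le\delta)\le M\delta\qquad(|q|\ge\rho,\ \delta\ge0).$$

Let $S\subset P$ have diameter $\delta$, and fix $p_0\in S$. If some $p\in S$ satisfies $pA=\lambda A$, then $|(p_0-\lambda)a_j|\le\delta$ for all $j$. The latter event has probability at most $(M\delta)^k$.

By assumption, $P$ can be covered by countably many subsets whose diameters satisfy $\sum_m(M\delta_m)^k<1$. Hence there is a matrix $A$ with $pA\ne\lambda A$ for all $p\in P$. Therefore $\lambda\notin H_k(P)$.

For the second statement, let $P$ be the relative boundary of a $(k+1)$-dimensional ball in $B$ with centre $\lambda$. Given $A$ with $k$ columns, some direction $h\ne0$ parallel to the ball satisfies $hA=0$. The endpoints of the corresponding diameter lie in $P$, satisfy $pA=\lambda A$, and have midpoint $\lambda$. So $\lambda\in H_k(P)\setminus P$. □

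A nonempty Mond–Weir block has order at least one. By Theorems 4.1 and 5.2, if another block is also present, pseudoconvexity of finitely many weighted sums guarantees weak duality at no other weight, even together with all the hypotheses of [10, Theorem 3.1].

## 6. Conclusion

For mixed symmetric programs with at least two objectives and two nonempty blocks, we have found the exact set of weights at which invexity and pseudoinvexity along compact sets imply weak duality. The $K$-pseudoinvexity assumption of [10] does not enlarge this set. The smallest compact sets that give weak duality at all weights are closures of skeleta of a base of $K^*$.

Strong, converse and self-duality have not been examined here. The efficiency conclusions of Theorems 3.2 and 3.3 of [10] are deduced from its weak duality theorem, so those deductions need a corrected hypothesis, such as (A) with $\bar\lambda\in W$.
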